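# How Much Burn-In Can On-Trajectory Learning Save? Tight Exponents for Slowly Adapting Multi-Echelon Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-trajectory learning (Wang and Zhang 2026) optimizes the steady state of a multi-agent simulation along one run, to avoid a burn-in at every design update. We determine the possible saving when agents form $k$ echelons, respond smoothly, and close a known fraction $1/\tau$ of the gap to their target actions in each round. The cost is smooth and nonconvex. Either the echelons interact linearly, or the simulator is noise-free and reports derivatives. In high dimension, with $\tau$ above a polynomial in the dimension and $1/\epsilon$, finding an $\epsilon$-stationary design on one trajectory with short side runs takes $\Theta(\tau\epsilon^{-2+1/(2k)})$ rounds. We also find the exact exponent for every fixed number of stored trajectories. For $k\ge2$, each additional trajectory lowers it. With two echelons the exponents are $7/4,\ 27/16,\ 87/52,\dots$, and no method that resumes only from simulated states beats their limit $5/3$. The optimal methods overshoot their target designs, whereas staying within $O(\epsilon)$ of equilibrium costs $\Omega(\tau\epsilon^{-2})$ rounds. We also show that a gradient identity behind the original algorithm can fail, and that the algorithm can then converge to the worst feasible design.

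## 1. Introduction

Participants in a service system need time to adapt to a new tax, subsidy, or price. A faithful simulation must therefore run for many rounds before it shows the long-run effect of a design. This burn-in is expensive when each round queries large language models (LLMs), and an optimizer may have to examine many designs.

Wang and Zhang (2026) compare two ways of organizing the search. Multi-trajectory learning (MTL) restarts the simulation for each design. On-trajectory learning (OTL) keeps one trajectory, probes it with short branches, and updates the design slowly. They argue that OTL saves queries, but give no rate. The following variant of their running example shows the systems that we study.

**Example 1 (Supply Chain with Inertia).** A policymaker sets taxes and subsidies. The manufacturer gradually adjusts its wholesale price and technology toward levels that suit the policy. The retailer gradually adjusts to both the policy and the manufacturer. Consumers react at once, and their purchases determine the policymaker's cost. A policy change thus passes through $k=2$ slow echelons.

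Gradient descent uses order $\epsilon^{-2}$ steps to reach an $\epsilon$-stationary design. This leads to our question:

> *How many burn-in periods do these steps cost, and is one trajectory the best way to pay for them?*

### 1.1. Main Contributions

**Modeling.** We consider smooth partial-adjustment dynamics with $k$ echelons and known relaxation time $\tau$. We classify methods by the number $M$ of simulated states that they keep for later continuation, allowing short side runs in addition. OTL has $M=1$.

**Algorithms.** Let $q=(2k-1)(k-1)$ and
$$
\alpha(k,M)=2-\frac1{2k-1}+\frac{2k-3}{2(2k-1)(q^M-1)}.\tag{1}
$$
For sufficiently large $\tau$, we give a method that uses $O(\tau\epsilon^{-\alpha(k,M)})$ rounds. If interactions between echelons are linear, it needs only noisy cost observations. For nonlinear interactions, it needs a noise-free simulator with derivatives.

**Lower Bounds.** In high dimension, we prove a matching bound for every fixed $k$ and $M$, with no logarithmic gap. It holds for randomized methods that see all states and derivatives. In this regime, one trajectory is polynomially better than MTL and, for $k\ge2$, polynomially worse than two trajectories.

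*Table 1. The optimal exponent $\alpha(k,M)$.*

| | $M=1$ | $M=2$ | $M=3$ | $M\to\infty$ |
|---|---|---|---|---|
| $k=1$ | $3/2$ | $3/2$ | $3/2$ | $3/2$ |
| $k=2$ | $7/4$ | $27/16$ | $87/52$ | $5/3$ |
| $k=3$ | $11/6$ | $119/66$ | $1199/666$ | $9/5$ |

### 1.2. Related Works

**Optimization with Markovian Data.** Liu et al. (2024) obtain a zeroth-order rate for decision-dependent chains by holding each perturbation for about a mixing time. Che et al. (2024) bound the squared gradient by $O(\tau\log^2N/\sqrt N)$ after $N$ rounds, given an estimator that is unbiased in steady state. He et al. (2022) update the input of a running plant at every step, with a residual error that depends on the plant's speed. These are upper bounds for more general dynamics. Prokhorov et al. (2026) prove nearly matching bounds for strongly convex problems in which the design does not affect the chain. We know of no earlier tight joint bound in relaxation time, accuracy, and number of trajectories.

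**Oracle Lower Bounds.** Carmon et al. (2020) prove the static $\Omega(\epsilon^{-2})$ bound. We borrow their device of a chain hidden by a random rotation. Smooth gates that conceal the next direction appear in Arjevani et al. (2023) and Xia and Yuan (2026), where passing a stage has a statistical cost. In our construction the cost comes from moving the state, and links of several lengths are needed to count trajectories.

**Fast Control and Checkpointing.** Our overshooting inputs adapt posicast control and input shaping (Smith 1957, Singer and Seering 1990). The energy $h^{1-2k}$ needed to steer a $k$th-order linear system in time $h$ is classical (Seidman 1988). Trading stored states for computation is also classical (Bennett 1989, Griewank 1992). Here stored states have a different use: they let a method discard the nonlinear distortion left by fast steering.

Section 2 defines the model, Section 3 gives the algorithm, Section 4 states the lower bounds, and Section 5 concludes. The Appendix lists the assumptions, and the supplement contains the proofs.

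## 2. Problem Formulation

### 2.1. Partial Adjustment

The state $\xi=(\xi_1,\dots,\xi_k)$ collects the vector-valued actions of the echelons. Put $\lambda=1/\tau$ and $\gamma=1-\lambda$. One round under design $\theta\in\mathbb R^d$ produces
$$
\xi'=\gamma\xi+\lambda\big(R(\theta,\xi)+\zeta\big)\tag{2}
$$
and reports the cost $F(\theta;\xi')+\omega$, where $\zeta$ and $\omega$ are noise terms. The target action $R_i$ depends only on $\theta$ and $\xi_1,\dots,\xi_{i-1}$. The designer knows $k$ and $\tau$, but not $R$ or $F$.

### 2.2. Steady-State Objective

Let $\Phi(\theta)$ be the unique solution of $\xi=R(\theta,\xi)$, let $\mu_\theta$ be the stationary law of (2), and set $f(\theta)=\mathbb E_{\mu_\theta}F(\theta;\xi)$. A design in the feasible set $\Theta$ is *$\epsilon$-stationary* if
$$
\operatorname{dist}\big(0,\nabla f(\theta)+\mathcal N_\Theta(\theta)\big)\le\epsilon,
$$
where $\mathcal N_\Theta$ is the normal cone. Under our assumptions, $\nabla f$ has a Lipschitz constant $L_f\ge1$ that depends only on $k$.

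### 2.3. Stored Trajectories

An *$M$-trajectory method* has $M$ registers, each holding one state. It may adaptively perform three operations:

1. Simulate a round from a stored state or the initial state, and store the result.
2. Copy one register into another, at no cost.
3. Make a *side run* of at most $\epsilon\tau$ consecutive rounds from a stored state or the initial state. Its states are discarded, and the registers do not change while it runs.

All rounds are counted. As in OTL, simulated designs may lie outside $\Theta$. The case $M=\infty$ permits arbitrary branching from simulated states. For $\tau\ge1/\epsilon$, OTL is a one-trajectory method whose side runs have length one.

Throughout, $c$ and $C$ denote positive constants that depend only on $k$ and, when it is finite, $M$.

## 3. Algorithm

### 3.1. Technical Challenges

The first challenge is that a one-round perturbation sees only the immediate effect of a design.

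**Proposition 1.** *Let $k=d=1$, $\tau>3$, $\Theta=[-1,1]$, $R=\tanh\theta$, and $F=(3\xi-\theta)/4$. Let $\zeta$ be uniform on $[-1,1]$ and $\omega=0$. Then $f$ is strictly increasing on $\Theta$, and $-1$ is its only stationary point. For all stepsizes permitted by Assumption 8 of Wang and Zhang (2026), OTL converges almost surely to $+1$.*

This system satisfies their Assumptions 1–6. From these they infer $\nabla f=\mathbb E_{\mu_\theta}H$, where $H$ is the one-round gradient. That step omits the derivative of $\mu_\theta$: here $H=(3\lambda\operatorname{sech}^2\theta-1)/4<0<f'$. Their Poisson equation, and hence their Assumption 7, presupposes the identity, so their convergence theorem needs it as a hypothesis. Nota and Thomas (2020) exhibit a related failure for discounted policy gradients.

The second challenge is that the state must be near $\Phi(\theta)$ before a probe can measure $\nabla f(\theta)$. Waiting for this takes order $\tau$ rounds per update.

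### 3.2. Overshooting Moves

Along a trajectory, define filtered designs by $m_i'=\gamma m_i+\lambda m_{i-1}$ for $i=1,\dots,k$. They start at zero, and $m_0$ is the design being applied. A state is *parked at $r$* if $m_1=\dots=m_k=r$.

For $h\in[\lambda,1]$, put $n=\lceil h\tau\rceil$. The *move from $r$ to $r'$ in time $h$* applies the designs
$$
r+c_s(r'-r),\qquad c_s=(1-\gamma^n)^{-k}\sum_{i=0}^{\lfloor s/n\rfloor}\binom ki(-\gamma^n)^i,\qquad 0\le s<kn.\tag{3}
$$
It takes at most $2kh\tau$ rounds and leaves the state parked at $r'$. Because responses are nonlinear, it also adds a defect of order $\|r'-r\|^2h^{1-2k}$ to the state (Lemma EC.1). This defect fades on the slow timescale.

The same moves estimate gradients. Fix a step length $\rho\asymp\epsilon$, and set $h=\epsilon/(4(k+1)d)$ and $\delta=\rho h^{2k}/\sqrt d$. From a state parked at $r$, make one side run for each $i=0,\dots,d$. Run $i$ moves to $r+\delta e_i$ in time $h$, where $e_0=0$, and then holds that design for $\lceil h\tau\rceil$ rounds. With $Y_i$ the average cost during the hold, set
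$$
G=\big((Y_i-Y_0)/\delta\big)_{i=1}^d.\tag{4}
$$
If derivatives are available, we instead make a one-round side run at $r$ and use
$$
G=\nabla_\theta F+(D_\theta R)^\top(I-D_\xi R)^{-\top}\nabla_\xi F.\tag{5}
$$

### 3.3. Learning on $M$ Trajectories

Register 1 follows every iterate and accumulates defects quickly. Before they become too large, it is replaced by a copy of register 2, which moves less often and more gently. Register 2 is renewed from register 3, and so on.

For $k\ge2$, choose a large integer $\nu$ and define
$$
\rho=\nu^{-2(2k-1)(q^M-1)},\quad t_\ell=\nu^{(2k-1)q^{\ell-1}-2q^M},\quad T_\ell=\nu^{2q^\ell-2q^M},\quad D_\ell=\rho\,t_\ell/t_1.
$$
Each term of $T_0,t_1,T_1,\dots,t_M,T_M=1$ is an integer multiple of the preceding term. Substitution gives $t_1=\rho^{2-\alpha(k,M)}$, $T_0=\rho^{1/(2k-1)}$, and
$$
D_\ell^2\,t_\ell^{-2k}\,T_\ell=\rho\quad(1\le\ell\le M),\qquad D_{\ell+1}^2\,T_\ell^{1-2k}=\rho\quad(0\le\ell\le M).\tag{6}
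$$
For $k=1$, use a single register with $t_1=\sqrt\rho$, $T_1=1$, and $D_1=\rho$.

**Algorithm 1.** Start all registers at $0$ and set $r_0=0$. For $j=1,\dots,\lfloor12/(\rho\epsilon)\rfloor+1$:

1. *(Gradient Estimation)* Compute $G$ at $r_{j-1}$ from register 1.
2. *(Parameter Update)* Let $r^+=\Pi_\Theta(r_{j-1}-G/L_f)$. If $\|r^+-r_{j-1}\|\le\epsilon/(3L_f)$, return $r^+$. Otherwise obtain $r_j$ by stepping a distance $\rho$ toward $r^+$.
3. *(State Update)* For $\ell=M,\dots,1$ such that $jt_1$ is a multiple of $t_\ell$:
   - If $\ell<M$ and $jt_1$ is a multiple of $T_\ell$, copy register $\ell+1$ into register $\ell$ and move the copy to $r_j$ in time $T_\ell$.
   - Otherwise, move register $\ell$ to $r_j$ in time $t_\ell$.

### 3.4. Convergence Rate

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\epsilon\le c$, and $\tau\ge(d/\epsilon)^C$. For a suitable $\rho\asymp\epsilon$, Algorithm 1 uses at most $C\tau\epsilon^{-\alpha(k,M)}$ rounds and returns an $\epsilon$-stationary design with probability at least $2/3$. Without noise, it always succeeds, and $\tau\ge Cd/\epsilon$ suffices.*

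The identities (6) explain the schedule. By the first, register $\ell$ accumulates defect $O(\rho)$ during its lifetime $T_\ell$. By the second, its replacement catches up with the same order of defect.

## 4. Lower Bounds

In this section, methods may be randomized. After each round they may also observe the new state, and $DR$ and $\nabla F$ at that state and the applied design. A method *fails* on a system if its output is $\epsilon$-stationary with probability at most $1/3$.

**Theorem 2.** *Fix $k,M\ge1$. Let $\epsilon\le c$, $\tau\ge1/\epsilon$, and $d\ge C\epsilon^{-4}\log\tau$. Every $M$-trajectory method that uses at most $c\tau\epsilon^{-\alpha(k,M)}$ rounds fails on some system satisfying Assumptions 1, 2, and 3(a), with $\Theta$ a ball of radius $O(1/\epsilon)$. The system may be taken noise-free, or with $\zeta$ uniform on a ball of radius $c\epsilon$.*

The conditions of Theorems 1 and 2 hold together for small $\epsilon$, for example with $d=\lceil\epsilon^{-5}\rceil$ and $\tau$ a large fixed power of $1/\epsilon$. Wherever both hold, the minimax number of rounds is $\Theta(\tau\epsilon^{-\alpha(k,M)})$.

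**Theorem 3.** *Under the same conditions on $\epsilon,\tau,d$, the conclusion of Theorem 2 also holds for the following methods and budgets.*

1. *Methods with $M=\infty$, using at most $c\tau\epsilon^{-2+1/\max\{2,\,2k-1\}}$ rounds.*
2. *Methods that keep every stored state within $B\epsilon$ of $\Phi(\theta)$, where $\theta$ is the design that produced it, using at most $c_B\tau\epsilon^{-2}$ rounds. Here $c_B>0$ depends only on $k$ and $B$.*
3. *Methods that, like MTL, start every trajectory from the initial state and hold one design along it, using at most $c\tau\epsilon^{-2}\log(1/\epsilon)$ rounds.*

The exponent in part 1 equals $\lim_M\alpha(k,M)$ and tends to 2 as $k$ grows. Part 2 shows that the saving in Theorem 1 requires leaving equilibrium.

The hard systems reveal a new descent direction only near equilibrium, after all earlier directions have been traversed. One state coordinate records recent overshooting and hides the new direction when it is too large. For Theorem 2, we show that a faster method would need $M+1$ distinct states in storage at one moment.

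**Remark 1.** With uniform noise, the hard systems satisfy Assumptions 1–6 of Wang and Zhang (2026), with system-dependent constants. The state stays in a compact product of balls. The influence of the initial state is $O(t^{k-1}\gamma^t)$, and the density of the last noise term converts this into geometric mixing in total variation. The kernel is Lipschitz in $\theta$, and $H=\nabla_\theta F+\lambda(D_\theta R)^\top\nabla_\xi F$. To make the performance function known, as in their setting, append its value to the state.

## 5. Concluding Remarks

For slow, high-dimensional partial-adjustment systems, continuing one trajectory saves a polynomial factor over restarting. The saving shrinks with the number of echelons. With at least two echelons, it grows with every stored trajectory.

The upper bound requires a common, known adjustment rate and does not cover general mixing chains. The bounds match only when burn-in dominates the cost of estimating gradients. The lower bounds assume that a simulation resumes from states it has produced, so they do not cover a designer who can write an arbitrary state into the agents' prompts. We have not tested how closely LLM agents follow (2).

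## Appendix. Assumptions

**Assumption 1 (Feasible Set).** $\Theta$ is compact and convex, $0\in\Theta$, and $f(0)-\min_\Theta f\le1$. The initial state is $0$, and $R(0,0)=0$.

**Assumption 2 (Smoothness and Noise).** The maps $R$, $DR$, $F$, and $\nabla F$ are globally 1-Lipschitz in $(\theta,\xi)$. The pairs $(\zeta,\omega)$ are i.i.d. across rounds, with mean zero, $\|\zeta\|\le1$, and $|\omega|\le1$.

**Assumption 3 (Interactions or Derivatives).** One of the following holds.

(a) $R(\theta,\xi)=A(\theta)+W\xi$, with $A$ and $W$ unknown. The maps $A$ and $F$ may be nonlinear.

(b) There is no noise, and each round reports $DR$ and $\nabla F$ at $(\theta,\xi')$.

# Supplemental Material

## EC.1. Proof of Proposition 1

We have $f(\theta)=(3\tanh\theta-\theta)/4$, so $f'>0$ on $[-1,1]$ because $\operatorname{sech}^2(1)>1/3$. OTL sets $\theta_{n+1}=\Pi_\Theta(\theta_n-\eta_nG_n)$, where $u_n$ is standard normal and
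$$
G_n=-\frac{u_n^2}4+\frac{3\lambda u_n}{8\delta_n}\Big[\tanh(\theta_n+\delta_nu_n)-\tanh(\theta_n-\delta_nu_n)+\zeta_n^+-\zeta_n^-\Big].
$$
The conditional mean of $G_n$ is at most $-b$, where $b=(1-3\lambda)/4>0$. Its conditional variance is $O(1+\delta_n^{-2})$.

The stepsizes satisfy $\delta_n\to0$, $\sum\eta_n=\infty$, and $\sum\eta_n^2/\delta_n^2<\infty$. Hence the martingale $X_n=\sum_{i<n}\eta_i(\mathbb E[G_i\mid\text{past}]-G_i)$ converges almost surely. Iterating $\theta_{n+1}\ge\min\{1,\theta_n+b\eta_n+X_{n+1}-X_n\}$ gives
$$
\theta_n\ge\min\Big\{-1+b\sum_{i=n_0}^{n-1}\eta_i+X_n-X_{n_0},\ \ 1+\min_{n_0<i\le n}(X_n-X_i)\Big\}.
$$
Letting $n\to\infty$ and then $n_0\to\infty$ shows that $\theta_n\to1$. ∎

## EC.2. Proof of the Upper Bound

### EC.2.1. Technical Lemmas

Both lemmas concern the noise-free dynamics. Write $f_0(\theta)=F(\theta;\Phi(\theta))$ and
$$
\widetilde\Phi(m_1,\dots,m_k)=R(m_1,R(m_2,\dots,R(m_k,0)\cdots)).
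$$
By triangularity, this $k$-fold composition is unchanged if the innermost $0$ is replaced by any state. Therefore
$$
\Phi(\theta)=\widetilde\Phi(\theta,\dots,\theta),\qquad R(m_0,\widetilde\Phi(m))=\widetilde\Phi(m^-),
$$
where $m=(m_1,\dots,m_k)$ and $m^-=(m_0,\dots,m_{k-1})$. Both $\widetilde\Phi$ and its derivative are $C$-Lipschitz.

Put $\Delta=\xi-\widetilde\Phi(m)$ and define the *defect* $V=\sum_i3^{-i}\|\Delta_i\|$. It is initially zero. A state parked at $r$ satisfies $\|\xi-\Phi(r)\|\le CV$.

**Lemma EC.1.** *Start from a state parked at $r$ with defect $V$. The move (3) ends parked at $r'$, with a defect $V'$ satisfying both*
$$
V'\le V+C\|r'-r\|^2h^{1-2k},\qquad V'\le\max\{V,\ C\|r'-r\|^2h^{-2k}\}.
$$
*Holding $r'$ afterward keeps the state parked and does not increase the defect.*

*Proof.* Extend $c_s$ by $1$ for $s\ge kn$. During the move, $m_i-r$ is a scalar multiple of $r'-r$, and the scalars have generating function
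$$
\frac1{1-z}\Big(\frac{1-\gamma^nz^n}{1-\gamma^n}\Big)^k\Big(\frac{\lambda z}{1-\gamma z}\Big)^i.
$$
For $i\le k$, the product of the last two factors is a polynomial of degree $kn$ with value 1 at $z=1$. The coefficient of $z^{kn}$ in the whole expression is thus 1, so the move ends parked at $r'$.

In any round,
$$
\Delta'=\gamma\Delta+\lambda\big[R(m_0,\xi)-R(m_0,\widetilde\Phi(m))\big]+\big[\gamma\widetilde\Phi(m)+\lambda\widetilde\Phi(m^-)-\widetilde\Phi(\gamma m+\lambda m^-)\big].
$$
Block $i$ of the first bracket has norm at most $\sum_{j<i}\|\Delta_j\|$. By smoothness, the second bracket has norm at most $C\lambda\|m-m^-\|^2$. Since $\sum_{i>j}3^{-i}\le3^{-j}/2$,
$$
V_{\rm next}\le(1-\lambda/2)V+C\lambda\|m-m^-\|^2.\tag{EC.1}
$$
We have $1-\gamma^n\ge h/2$, so $|c_s|\le(4/h)^k$. During the move, each $m_i$ is a convex combination of $r$ and the applied designs. Hence $\|m-m^-\|\le C\|r'-r\|h^{-k}$. Iterating (EC.1) over at most $2kh\tau$ rounds gives both bounds. During a hold, $m=m^-$. ∎

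**Lemma EC.2.** *Suppose a state is parked at $r$ with defect $V$. Then (4) under Assumption 3(a), and (5) under Assumption 3(b), satisfy $\|G-\nabla f_0(r)\|\le C(V+\rho)$.*

*Proof.* In (5), the inverse is a finite geometric series because $(D_\xi R)^k=0$. The expression is therefore $C$-Lipschitz in $\xi$, and it equals $\nabla f_0(r)$ at $\xi=\Phi(r)$.

For (4), let $\xi^{(i)}$ be the state of run $i$ at a given round of the hold. Since $R$ is linear in $\xi$, the difference $\xi^{(i)}-\xi^{(0)}$ does not depend on the common starting state. Compute it from $\Phi(r)$, parked with zero defect. Lemma EC.1 gives
$$
\xi^{(i)}-\xi^{(0)}=\delta D\Phi(r)e_i+O(\delta^2h^{-2k}).
$$
Hence the $i$th difference quotient equals the $i$th coordinate of
$$
\nabla_\theta F(r;\xi^{(0)})+D\Phi(r)^\top\nabla_\xi F(r;\xi^{(0)})
$$
up to $O(\delta h^{-2k})=O(\rho/\sqrt d)$. The displayed vector is within $CV$ of $\nabla f_0(r)$. Averaging over the hold finishes the proof. ∎

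### EC.2.2. Proof of Theorem 1

**Defects.** First suppose there is no noise. Register $\ell$ is parked at the iterate of its latest update. Its ordinary moves have length at most $D_\ell$, and its moves after copying have length at most $D_{\ell+1}$.

By the second bound of Lemma EC.1 and (6), register $M$ has defect at most $CD_M^2t_M^{-2k}=C\rho$. For $\ell<M$, the defect of register $\ell$ exceeds that of its last copied state, or of the initial state, by at most
$$
CD_{\ell+1}^2T_\ell^{1-2k}+(T_\ell/t_\ell)\,CD_\ell^2t_\ell^{1-2k}=2C\rho.
$$
By downward induction, all defects are $O(\rho)$. Lemma EC.2 then gives $\|G-\nabla f_0\|\le C\rho$.

**Noise.** Under Assumption 3(a), the state equals its noise-free value under the same designs plus
$$
\tilde\xi=\sum_{i=1}^kW^{i-1}\zeta^{[i]},\tag{EC.2}
$$
where $\zeta^{[i]}$ is the noise along the trajectory, filtered $i$ times as in Section 3.2. The filter weights lie in $[0,\lambda]$ and sum to at most 1. The branching schedule is deterministic, so $\mathbb E\|\tilde\xi\|\le k\sqrt\lambda$. The same bound holds in steady state, and thus $\|\nabla f-\nabla f_0\|\le C\sqrt\lambda$.

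Noise changes each $Y_i$ by at most $k\sqrt\lambda+(h\tau)^{-1/2}$ in expectation. There are $O(d\epsilon^{-2})$ side runs. If $\tau\ge(d/\epsilon)^C$, Markov's inequality shows that all these changes are below $\rho\delta/\sqrt d$ with probability at least $2/3$. On that event, $\|G-\nabla f\|\le C\rho$ in every iteration.

**Descent.** Choose $\rho\asymp\epsilon$ so that this error is at most $\epsilon/12$ and $\rho\le\epsilon/(3L_f)$. At an iterate $r$, the projection satisfies
$$
-G-L_f(r^+-r)\in\mathcal N_\Theta(r^+).
$$
If the algorithm returns $r^+$, its stationarity residual is at most $\epsilon/12+2L_f\|r^+-r\|<\epsilon$.

Otherwise, the unit vector $w$ toward $r^+$ satisfies $\langle G,w\rangle\le-L_f\|r^+-r\|\le-\epsilon/3$. The step stays in $\Theta$ and decreases $f$ by at least
$$
\rho(\epsilon/3-\epsilon/12-L_f\rho/2)\ge\rho\epsilon/12.
$$
By Assumption 1, this happens at most $12/(\rho\epsilon)$ times.

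**Rounds.** All move times are at least $\lambda$. Over $n$ iterations, register $\ell$ makes at most $nt_1/t_\ell$ moves in time $t_\ell$ and at most $nt_1/T_\ell$ moves in time $T_\ell$. These use at most $4knt_1\tau$ rounds. The side runs of one iteration use at most $\epsilon\tau\le Ct_1\tau$ rounds in total. With $n=O(\epsilon^{-2})$, the total is $O(\tau\epsilon^{-\alpha(k,M)})$. ∎

## EC.3. Proof of the Lower Bounds

### EC.3.1. The Hard Systems

Set $K=100k$ and $h_0=1/100$, and let $\rho$ be small. A hard system has orthonormal directions $U=(u_1,\dots,u_J)$ in $\mathbb R^d$ and *link lengths* $\sigma_j\ge K\rho$ with $\sum_j\sigma_j\le1/\rho$. Thus $J\le\rho^{-2}$. Put $L_j=\sigma_j/\rho$, and let $\Theta$ be the ball of radius $2/\rho$ centered at $0$.

Fix smooth scalar functions with bounded first and second derivatives as follows.

- $\Gamma$ takes values in $[0,1]$, equals 1 on $(-\infty,1/2]$, and vanishes on $[1,\infty)$.
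- $\phi$ is nonincreasing with values in $[0,4]$. It has $\phi'=-1$ on $[-1,1]$, $\phi\ge1$ on $(-\infty,2]$, and $\phi=0$ on $[3,\infty)$.
- $b_j$ vanishes on $[-1/2,1/2]$ and is nonincreasing up to $L_j+3$. Its slope is $-K_0$ on $(-\infty,-1]\cup[1,L_j+3]$ and $K_0$ on $[L_j+4,\infty)$. Also $|b_j'|\le K_0$ and $|b_j''|\le4K_0$. The constant $K_0$ is chosen in Lemma EC.3.

Let $\psi(a)=a^2/2$ for $a\le1$ and $\psi(a)=a-1/2$ otherwise. With the box $\mathcal B=\prod_j[-1,L_j+4]$, define
$$
\bar\theta=\Gamma(\rho^2\|\theta\|^2/8)\,\theta,\qquad v=U^\top\bar\theta/\rho,\qquad Z(\theta)=\psi\big(\rho\operatorname{dist}(v,\mathcal B)\big),
$$
$$
S_j=\sum_{i<j}\phi(v_i-L_i),\qquad Q(v)=\sum_j\Gamma(S_j)\phi(v_j).
$$
Note that $\bar\theta=\theta$ on $\Theta$ and $\|\bar\theta\|\le3/\rho$ everywhere.

For small constants $\kappa,\kappa'\in(0,1]$, write $\xi_i=\kappa(x_i,z_i)\in\mathbb R^d\times\mathbb R$. The system is
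$$
R_1=\kappa(\bar\theta,Z(\theta)),\qquad R_i=\xi_{i-1}\quad(i\ge2),
$$
$$
F(\theta;\xi)=\kappa'\rho^2\Big[\sum_jb_j(v_j)+Q(v)\,\Gamma\Big(\frac{z_1^2+\sum_i\|x_i-\bar\theta\|^2}{\rho^2}\Big)\Big].
$$
At equilibrium, $x_i=\bar\theta$ and $z_1=Z$. Therefore
$$
f_0=\kappa'\rho^2p(v),\qquad p(v)=\sum_jb_j(v_j)+Q(v)\Gamma(Z^2/\rho^2).
$$

We take $6\epsilon/\kappa'\le\rho\le C\epsilon$, $\omega=0$, and $\|\zeta\|\le c\epsilon$. Let $x_i^\circ,z_i^\circ$ denote the noise-free values under the same designs. By (EC.2), $\|\tilde\xi\|\le kc\epsilon$ on every path. For small $c$, it follows that
$$
\|x_i-x_i^\circ\|\le\rho,\qquad|z_1-z_1^\circ|\le\rho,\qquad|f-f_0|\le\epsilon,\qquad\|\nabla f-\nabla f_0\|\le\epsilon.
$$

### EC.3.2. Technical Lemmas

**Lemma EC.3.** *There are $K_0,\kappa,\kappa'$, depending only on $k$, such that every hard system satisfies Assumptions 1, 2, and 3(a), and no $\theta\in\Theta$ with $v_J\le1$ is $\epsilon$-stationary.*

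*Proof.* **Regularity.** Only the initial segment of indices with $S_j<1$ contributes to $Q$ and its first two derivatives. Over this segment,
$$
\sum_j\phi(v_j)\le\sum_j\phi(v_j-L_j)\le5.
$$
Since $\phi\ge0$ has a bounded second derivative, $(\phi')^2\le C\phi$. Thus, over the same segment, $\sum_j\phi'(v_j)^2\le C$ and $\|\nabla S_j\|\le C$. The Hessian of $S_j$ is diagonal and bounded. So $\Gamma_j=\Gamma(S_j)$ has bounded gradient and Hessian, and $Q$ and $\nabla Q$ are bounded. Moreover,
$$
\nabla^2Q=\sum_j\phi(v_j)\nabla^2\Gamma_j+\sum_j\Gamma_j\phi''(v_j)e_je_j^\top+\sum_j\phi'(v_j)\big(\nabla\Gamma_je_j^\top+e_j\nabla\Gamma_j^\top\big).
$$
The first sum is bounded by the triangle inequality, the second is diagonal, and the third has bounded Frobenius norm. None of these bounds depends on $J$.

The function $w\mapsto\psi(\operatorname{dist}(w,\rho\mathcal B))$ and its gradient are 1-Lipschitz, and $\theta\mapsto\bar\theta$ has bounded first and second derivatives. A small $\kappa$ therefore gives the conditions on $R$.

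We have $|\partial_{v_j}Z|\le\rho$, and $\Gamma'(Z^2/\rho^2)=0$ unless $Z\le\rho$. So each partial derivative of $Q\Gamma(Z^2/\rho^2)$ is bounded by an absolute constant. Let $K_0$ exceed that constant by 1.

In $F$, the last factor $\Gamma(\cdot)$ has gradient $O(1/\rho)$ and Hessian $O(1/\rho^2)$. The term $\rho^2\sum_jb_j$ has gradient $O(\rho\sqrt J)=O(1)$ and bounded Hessian in $\theta$. Also $b_j\ge-K_0(L_j+4)$, so $f_0(0)-\min_\Theta f_0\le C\kappa'$. A small $\kappa'$ gives the remaining assumptions.

**Stationarity.** Every element of $\nabla f_0(\theta)+\mathcal N_\Theta(\theta)$ has the form $g=\kappa'\rho U\nabla p+\mu\theta$ with $\mu\ge0$. It suffices to prove $\|g\|\ge\kappa'\rho/2$, since this is at least $3\epsilon$.

If $v\notin\mathcal B$, choose a coordinate $j$ outside its interval. Then $\partial_jp$ has the sign of $v_j$ and magnitude at least 1, so $|\langle g,u_j\rangle|\ge\kappa'\rho$.

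If $v\in\mathcal B$, then $\Gamma(Z^2/\rho^2)=1$ nearby. Let $j$ be the first index with $v_j<L_j+3$, so that $S_j=0$. If $v_j\ge1$, the choice of $K_0$ gives $\partial_jp\le-1$. If $v_j<1$, then $S_i\ge1$ for all $i>j$, and $\partial_jp=b_j'(v_j)+\phi'(v_j)\le-1$. In both cases,
$$
\|g\|\ge\kappa'\rho-\mu|\langle\theta,u_j\rangle|.
$$
If $\mu>0$, then $\|\theta\|=2/\rho$, while $\|U^\top\theta\|\le\sum_i(\sigma_i+4\rho)\le5/(4\rho)$. The component of $\theta$ orthogonal to $U$ thus has norm at least $|\langle\theta,u_j\rangle|$, so $\|g\|\ge\mu|\langle\theta,u_j\rangle|$. Adding the two bounds proves the claim. ∎

Initially no direction is disclosed. Suppose exactly $u_1,\dots,u_j$ are disclosed, with $j<J$. A round *discloses* $u_{j+1}$ if its design and resulting state satisfy
$$
\langle\bar\theta,u_i\rangle\ge\sigma_i\ \text{ for all }i\le j,\qquad z_1^2+\sum_i\|x_i-\bar\theta\|^2\le\rho^2.\tag{EC.3}
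$$
Let $\mathcal E$ be the event that every design, including the output, has $|v_i|<1/2$ for each direction $u_i$ that is undisclosed when the design is chosen.

**Lemma EC.4.** *Let $U$ be a uniformly random orthonormal frame. If $d\ge C\epsilon^{-4}\log\tau$, then $\mathbb P(\mathcal E)\ge2/3$ for every method using at most $\tau^4$ rounds.*

*Proof.* Suppose $j$ directions are disclosed and $|v_i|<1/2$ for all $i>j$. Near such a design, $Z$ and $\sum_ib_i(v_i)$ do not depend on the undisclosed coordinates, and the terms of $Q$ beyond index $j+1$ vanish. Term $j+1$ contributes nothing to $F$ locally unless (EC.3) holds.

Consider an auxiliary experiment that computes each transition, and then each reply, with the coordinates $v_i$ not yet disclosed replaced by zero. By the preceding paragraph, it agrees with the real experiment until $\mathcal E$ first fails.

In the auxiliary experiment, a history with $j$ disclosures depends only on $u_1,\dots,u_j$ and independent randomness. Conditional on these, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. For $u$ uniform on the unit sphere of $\mathbb R^n$ and $\|w\|\le1$, we have $\mathbb P(|\langle w,u\rangle|\ge a)\le2e^{-na^2/2}$ (Ball 1997, Lemma 2.2). Since $\|\bar\theta\|\le3/\rho$, a union bound gives
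$$
\mathbb P(\mathcal E^c)\le2(\tau^4+1)J\exp\big(-(d-J)\rho^4/72\big)\le1/3.\qquad∎
$$

On $\mathcal E$, Lemma EC.3 shows that success requires all $J$ disclosures. It remains to prove that, on $\mathcal E$, they cannot fit within the stated budgets. Averaging over $U$ then yields one system on which the method fails.

Each simulated state has a *path* of rounds leading to it from the initial state. Its *ancestors* are the states on that path, including itself and the initial state. The *energy* of a set of rounds is $\lambda\sum Z(\theta)$, summed over their designs. A state is *past link $j$* if $\langle x_k^\circ,u_j\rangle\ge\sigma_j/2$. A *disclosing state* is one produced by a disclosing round.

**Lemma EC.5.** *On $\mathcal E$, the following hold for $0<h\le h_0$.*

*(a) The last $\lfloor\tau/2\rfloor$ rounds on the path to a disclosing state, or all rounds if there are fewer, have energy at most $4\rho$.*

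*(b) Suppose a state is past link $j$, and at most $h\tau$ rounds of its path were simulated after $u_j$ was disclosed. If these rounds have energy $E\le4\rho$, then $E\ge\sigma_j^2h^{1-2k}/128$.*

*(c) Suppose a state discloses a direction later than $u_j$, and $\sigma_j^2\ge K^2\rho h^{2k-1}$. Then all its ancestors at most $h\tau$ rounds back are past link $j$.*

*Proof.* At a disclosing state, $z_1^\circ\le2\rho$. The round $s$ steps back enters $z_1^\circ$ with weight $\lambda\gamma^{s-1}$, which is at least $\lambda/2$ for $s\le\tau/2$. Since $Z\ge0$, this proves (a).

Write $\sigma=\sigma_j$, $a=\langle\bar\theta,u_j\rangle$, and $y=(\langle x_i^\circ,u_j\rangle)_{i\le k}$. Then $y'=Py+\lambda ae_1$, where $P$ is lower bidiagonal with $\gamma$ on the diagonal and $\lambda$ below it. For every integer $s$, the entries on the $i$th subdiagonal of $P^s$ equal $\binom si\lambda^i\gamma^{s-i}$. For $|s|\le h\tau$ they are at most $2h^i$ in absolute value, because $|\binom si|\le|s|^i$ and $\lambda\le\epsilon$ is small.

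The definition of $Z$ gives $|a|\le2\sigma+\sqrt{2Z}+2Z$. Consider at most $h\tau$ consecutive rounds with energy $E\le4\rho$. Whether the recursion is solved forward or backward, Cauchy–Schwarz bounds the contribution of their inputs to $y_k$ by
$$
2h^{k-1}\lambda\sum|a|\le X:=4\sigma h+\sqrt{8Eh^{2k-1}}+16\rho.
$$

For (b), all earlier inputs have $|a|<\rho/2$, so these rounds start from $\|y\|_\infty\le\rho/2$. The matrix $P$ is nonnegative with row sums at most 1. Hence $\sigma/2\le\rho/2+X$. Using $\sigma\ge100\rho$ and $h\le1/100$, we get $\sqrt{8Eh^{2k-1}}\ge\sigma/4$.

For (c), the disclosing state has $\|y-a^*\mathbf1\|_\infty\le2\rho$ for some $a^*\ge\sigma$. Solving the constant solution $y\equiv\mathbf1$, $a\equiv1$ backward gives
$$
P^{-n}\mathbf1=\mathbf1+\lambda\sum_{s=1}^nP^{-s}e_1.
$$
For $n\le h\tau$, the last coordinate of this vector is at least $1-2h$. By (a), $E\le4\rho$, so $\sqrt{8Eh^{2k-1}}\le6\sigma/K$. The ancestor $n$ rounds back therefore has
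$$
y_k\ge(1-2h)\sigma-4k\rho-X\ge\sigma\Big(1-6h-\frac{4k+22}K\Big)\ge\frac\sigma2.\qquad∎
$$

### EC.3.3. Proof of Theorem 2

For $k=1$, the claim follows from part 1 of Theorem 3, proved below. Let $k\ge2$, and use the scales of Section 3.3, choosing $\nu$ so that $6\epsilon/\kappa'\le\rho\le C\epsilon$.

**The links.** For $1\le\ell\le M+1$, a level-$\ell$ link has length $KD_\ell$. Arrange links recursively.

- A level-1 *block* is one level-1 link.
- A level-$\ell$ *group* is $T_\ell/t_\ell$ consecutive level-$\ell$ blocks.
- For $\ell<M$, a level-$(\ell+1)$ block is one level-$(\ell+1)$ link followed by $t_{\ell+1}/T_\ell$ level-$\ell$ groups.

A level-$M$ group contains $1/t_\ell$ links of each level $\ell\le M$, so its total length is $MK\rho/t_1$. The full sequence consists of one level-$(M+1)$ link, then
$$
n_G=\lfloor t_1/(2MK\rho^2)\rfloor\asymp\epsilon^{-\alpha(k,M)}
$$
level-$M$ groups, and then one level-1 link. Since $D_{M+1}=\sqrt\rho$, its total length is at most $1/\rho$ for small $\rho$.

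The *span* of a block or group consists of the rounds after the disclosure of its first link, up to and including the disclosure of the first link that follows the block or group. The last of these rounds produces its *closing state*.

Set $\eta=h_02^{-M-1}$. Suppose that $\mathcal E$ holds and all disclosures occur within $\eta n_G\tau$ rounds. We derive a contradiction.

**One lagging path at each level.** Some level-$M$ group $\mathcal G_M$ has span at most $\eta T_M\tau$. Suppose we have chosen a level-$\ell$ group $\mathcal G_\ell$ with span at most $\eta2^{M-\ell}T_\ell\tau$, and let $w_\ell$ be its closing state. At least half of its blocks have span at most
$$
\eta2^{M-\ell+1}t_\ell\tau\le h_0t_\ell\tau.
$$
Call these blocks *short*. We claim that some short block $\mathcal A_\ell$, with first link $j_\ell$, has the following property:

> (∗) No ancestor of $w_\ell$ produced by the end of the span of $\mathcal A_\ell$ is past link $j_\ell$.

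By Lemma EC.5(a), the rounds of the path to $w_\ell$ within the span of $\mathcal G_\ell$ have energy at most $4\rho$. If a short block violates (∗), Lemma EC.5(b) shows that this path uses energy at least $K^2D_\ell^2t_\ell^{1-2k}/128$ within the block's span. These spans are disjoint. If every short block violated (∗), then by (6) the energy would be at least
$$
\frac{T_\ell}{2t_\ell}\cdot\frac{K^2D_\ell^2t_\ell^{1-2k}}{128}=\frac{K^2\rho}{256}>4\rho.
$$
This proves the claim. If $\ell>1$, averaging within $\mathcal A_\ell$ gives a group $\mathcal G_{\ell-1}$ with span at most $\eta2^{M-\ell+1}T_{\ell-1}\tau$, and we continue.

**Counting stored states.** Let round $n^*$ produce the closing state $w_0$ of $\mathcal A_1$, and put $j_{M+1}=1$. This round lies in the span of every chosen block and group. For $0\le\ell\le M$, let $\hat w_\ell$ be the last ancestor of $w_\ell$ that exists by round $n^*$ and was not produced in a side run.

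Just after round $n^*$, each $\hat w_\ell$ is either the initial state or held in a register. Indeed, it was just stored, or it is needed to start a later round, or it started the side run containing round $n^*$.

The path from $\hat w_\ell$ to $w_\ell$ has at most $h_0T_\ell\tau/2+\epsilon\tau$ rounds. This is at most $h_0T_\ell\tau$, because $T_\ell\ge T_0\ge\rho^{1/3}$ and $\epsilon\le\rho$ is small. For $\ell'>\ell$, link $j_{\ell'}$ precedes the link disclosed by $w_\ell$, and (6) gives
$$
\sigma_{j_{\ell'}}^2\ge K^2D_{\ell+1}^2=K^2\rho T_\ell^{2k-1}.
$$
By Lemma EC.5(c), $\hat w_\ell$ is past link $j_{\ell'}$ for every $\ell'>\ell$. In particular, it is past link $j_{M+1}$, so it is not the initial state. For $1\le\ell\le M$, property (∗) says that $\hat w_\ell$ is not past link $j_\ell$.

Thus $\hat w_0,\dots,\hat w_M$ are $M+1$ distinct states held simultaneously in $M$ registers, a contradiction. ∎

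### EC.3.4. Proof of Theorem 3

Use $J=\lfloor1/(\rho\sigma)\rfloor$ links of a common length $\sigma$, and work on $\mathcal E$.

**Part 1.** Suppose $h\tau$ rounds separate the disclosures of $u_j$ and $u_{j+1}$. By (EC.3), the state disclosing $u_{j+1}$ is past link $j$. By Lemma EC.5(a) and (b), either $h>h_0$ or
$$
h^{2k-1}\ge\sigma^2/(512\rho).
$$
For $k\ge2$, take $\sigma=K\rho$. There are order $\rho^{-2}$ gaps, each with $h\ge\min\{h_0,\rho^{1/(2k-1)}\}$. For $k=1$, take $\sigma=K\sqrt\rho$. There are order $\rho^{-3/2}$ gaps, each with $h>h_0$.

**Part 2.** Take $\sigma=K\rho$. By Lemma EC.5(c) with $h=\epsilon$, the state disclosing $u_{j+1}$ has a stored ancestor that is past link $j$. On the path to that ancestor, $y_k$ rises from at most $\rho/2$ to at least $K\rho/2$ in stored rounds simulated between the two disclosures.

Each such round satisfies $y'-a\mathbf1=P(y-a\mathbf1)$, and by assumption $\|y'-a\mathbf1\|\le C(B+1)\rho$. Hence
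$$
\|y'-y\|=\|(I-P^{-1})(y'-a\mathbf1)\|\le C(B+1)\lambda\rho.
$$
Each of the order $\rho^{-2}$ gaps therefore takes at least $c\tau/(B+1)$ rounds.

**Part 3.** Again take $\sigma=K\rho$. The design of a trajectory that discloses $u_j$ has $|v_j|<1/2$, so this trajectory can disclose no later direction. If it discloses $u_j$ in its $n$th round, then (EC.3) gives
$$
2\rho\ge\|x_1^\circ-\bar\theta\|=\gamma^n\|\bar\theta\|\ge\gamma^nK\rho\sqrt{j-1}.
$$
Hence $n\ge(\tau/4)\log(j-1)$ for $j\ge2$. Summing over $j\le J$ gives at least $c\tau\epsilon^{-2}\log(1/\epsilon)$ rounds. ∎
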